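# ARA*: A Proof of the Sub-Optimality Bound by Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that can be interrupted is more useful if it can say how good its current plan is. The anytime search ARA* of Likhachev, Gordon and Thrun gives such a guarantee. With positive edge costs and a consistent heuristic inflated by $\epsilon\ge 1$, each completed search returns a solution within a factor $\epsilon$ of optimal, although it starts from the values left by earlier searches and expands no state twice. The usual proof is an induction over expansions, each step of which locates a suitable state on a least-cost path. We give a proof that needs neither of these steps. We read a potential off the run of the algorithm, check one inequality on an arbitrary edge, and sum it along a path. This proves the full theorem, for every search in the sequence and every state whose priority is at most the smallest priority in the queue.

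**Keywords:** heuristic search, anytime search, weighted A*, bounded sub-optimality, potential functions

## 1 Introduction

Many planning problems are too large to solve optimally in the time available. A common remedy is to run A* [6] with its heuristic multiplied by a factor $\epsilon>1$ [10]. ARA* [7, 8] turns this remedy into an anytime algorithm by running a sequence of such searches with decreasing $\epsilon$. It saves work in two ways: each search inherits the values of the previous one, and no search expands a state twice. The main theorem of Likhachev, Gordon and Thrun [7, Theorem 1] says that, for a consistent heuristic, the sub-optimality bound $\epsilon$ survives both savings. Later planners reuse the same mechanism (e.g., [9]), so a simple explanation of it is worth having.

The original proof introduces two auxiliary values per state and an auxiliary set $Q$. It shows by contradiction, using the first offending state on a least-cost path, that states ahead of $Q$ satisfy the bound. An induction over expansions then shows that $Q$ stays inside the queue.

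The case of a single search started from scratch has been revisited several times. Ebendt and Drechsler [5] treat it within a unified account of weighted A*. Chen and Sturtevant extend it to other priority functions [3] and then simplify and generalize their analysis [4]. Valenzano, Sturtevant and Schaeffer [13], followed by Sakaue and Oki [11], allow inconsistent heuristics. Burns et al. [2] and Shperberg et al. [12] prove related bounds for parallel and bidirectional search. The proofs known to us follow a common scheme. They argue by induction over the steps of the search, or consider the first step that goes wrong, and they exhibit a state of a least-cost path that is waiting in the queue with a good value.

In this paper we replace that scheme by one definition. We cap the value of each state at the level where its priority would equal the smallest priority in the queue, and we take the largest capped value seen during the search. The resulting potential grows by at most $\epsilon$ times the cost along every edge. The check takes three short cases, none of which uses an induction hypothesis or mentions optimal costs. The bound follows by summation.

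Two ingredients are classical. Bounding distances by a potential is shortest-path duality, and capping labels at the smallest key is how one obtains a potential from an unfinished run of Dijkstra's algorithm in minimum-cost flow computations (see [1] for both). Capping alone fails for ARA*, as we show by example. The step that repairs it is the maximum over time, and we have not seen this argument in earlier work. Our bookkeeping lemmas and our proof of the efficiency theorem are routine and close to those of [7].

Section 2 states the results. Section 3 gives the example and compares the proof with the shortest form of the usual argument that we know. The appendix contains complete proofs, which rely on no outside result.

## 2 The ARA* Algorithm

### 2.1 Search with a Weighted Heuristic

We search a directed graph from $s_{start}$ to $s_{goal}$. Each state has finitely many successors, and each edge $(p,s)$ has a cost $c(p,s)>0$. The heuristic $h$ is finite and nonnegative, vanishes at $s_{goal}$, and is *consistent*:

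$$h(p)\le c(p,s)+h(s)\qquad\text{for every edge }(p,s). \tag{1}$$

On edges leaving $s_{goal}$, this inequality is automatic. The inflation factor satisfies $1\le\epsilon<\infty$. These assumptions hold throughout, except that Theorem 8 relaxes those on $h$.

The algorithm keeps a value $g(s)$ for each state, initially $0$ at $s_{start}$ and $\infty$ elsewhere. The priority of $s$ is $f(s)=g(s)+\epsilon h(s)$. To *expand* $p$ is to lower $g(s)$ to $g(p)+c(p,s)$ for each successor $s$ where this is an improvement.

### 2.2 Repeated Searches

One search is one call to the function ImprovePath (Figure 1 in the appendix). It repeatedly moves a state of smallest priority from the queue *OPEN* to the set *CLOSED* and expands it. A state whose value is lowered goes into *OPEN*, unless it is in *CLOSED*, in which case it is set aside in *INCONS*. Following [7], we say that $s$ is *ahead of OPEN* if $f(s)\le f(u)$ for all $u\in OPEN$. The call returns once $s_{goal}$ is ahead of *OPEN*.

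Between calls, ARA* decreases $\epsilon$, transfers *INCONS* to *OPEN* and empties *CLOSED*. It keeps all the $g$-values.

### 2.3 Theoretical Properties

Let $g^*(s)$ be the optimal cost of reaching $s$ from $s_{start}$, or $\infty$ if there is no path. A *greedy path* to $s$ is built backward from $s$, stepping from each state $u$ to a predecessor $p$ that minimizes $g(p)+c(p,u)$, until $s_{start}$ is reached. The first theorem is the main theorem of [7].

**Theorem 1** *At every evaluation of the loop test of ImprovePath, and in particular when a call returns, each state $s$ ahead of OPEN satisfies*

$$g^*(s)\le g(s)\le\epsilon\,g^*(s),$$

*and every greedy path to $s$ costs at most $g(s)$.*

The substance of the theorem is the inequality $g(s)\le\epsilon g^*(s)$. To prove it we fix one call. Let $g_t$ be the values and $m_t$ the smallest priority in *OPEN* at the $t$-th loop test of that call, and define

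$$d_t(s)=\min\{\,g_t(s),\ m_t-\epsilon h(s)\,\},\qquad D(s)=\sup_t d_t(s). \tag{2}$$

Theorem 5 shows that $D(s)\le D(p)+\epsilon c(p,s)$ on every edge. Since $D(s_{start})\le 0$, it follows that $D\le\epsilon g^*$. For a state ahead of *OPEN* the cap has no effect, so $g_t(s)=d_t(s)\le D(s)\le\epsilon g^*(s)$.

For completeness we also prove the efficiency guarantee [7, Theorem 2]. A state is *locally inconsistent* from the moment its value is lowered until its next expansion. Setting $g(s_{start})=0$ counts as a lowering.

**Theorem 2** *A call to ImprovePath expands no state twice. Each state that it expands either was locally inconsistent when the call began or has had its value lowered during the call.*

## 3 Example and Comparison

### 3.1 A Graph with Four States

Take $\epsilon=2$ and states $S,a,b,G$, where $S$ is the start and $G$ the goal. The edges have costs

$$c(S,a)=1,\qquad c(a,b)=5,\qquad c(S,b)=10,\qquad c(b,G)=2.$$

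The heuristic $h(S)=h(a)=5$, $h(b)=h(G)=0$ is consistent. The first call expands $S$, $b$ and $a$, and then returns. The table lists values in the order $S,a,b,G$.

| $t$ | *OPEN* | *INCONS* | $m_t$ | $g_t$ | $d_t$ |
|---|---|---|---|---|---|
| 0 | $S$ | empty | 10 | $0,\infty,\infty,\infty$ | $0,0,10,10$ |
| 1 | $a,b$ | empty | 10 | $0,1,10,\infty$ | $0,0,10,10$ |
| 2 | $a,G$ | empty | 11 | $0,1,10,12$ | $0,1,10,11$ |
| 3 | $G$ | $b$ | 12 | $0,1,6,12$ | $0,1,6,12$ |

The final values, capped or not, violate the desired inequality on $(b,G)$, since $12>6+2\cdot 2$. This happens because $b$ was improved after its expansion and the improvement was not passed on. The potential $D=(0,1,10,12)$ retains the value with which $b$ was expanded, and it satisfies the inequality on all four edges.

### 3.2 The Usual Argument

The proof in [7] can be shortened by removing $Q$, which brings it close to the later proofs for a single search. That shortened version is the fair point of comparison. Write $v(u)$ for the value of $u$ at its latest expansion, or $\infty$ if there has been none. In outline, the argument has four steps.

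1. Sum (1) along paths, to extend consistency to all pairs of states.
2. Assume, by induction over expansions, that $v\le\epsilon g^*$ on *CLOSED*.
3. Given $s$ ahead of *OPEN*, choose a least-cost path to $s$ and the first state $u$ on it with $v(u)>\epsilon g^*(u)$. Treat separately the case where there is no such state.
4. Use the choice of $u$ to obtain $g(u)\le\epsilon g^*(u)<v(u)$, and the induction hypothesis to place $u$ in *OPEN*. Compare $f(s)$ with $f(u)$ using step 1, and close the induction.

This nests an argument along a path inside an argument over time. Our proof performs a single summation along a path, as in step 1, and replaces steps 2 to 4 by a check on one edge. It has no hypothesis about *CLOSED* to maintain and no state in *OPEN* to find. Both proofs need a basic fact about the lists, which for us is Lemma 3.

## 4 Conclusions

We have shown that, for a consistent heuristic, the sub-optimality bound of ARA* follows from one inequality per edge. Each search determines a function $D/\epsilon$ that satisfies the dual constraints of the shortest-path problem and is at least $g/\epsilon$ on the states ahead of *OPEN*. The argument also shows why reusing earlier searches is harmless for this bound. All it needs from them is that every edge along which a value could still be lowered starts in *OPEN* when the new search begins.

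## A The Proofs

### A.1 Pseudocode

Figure 1 restates the algorithm of [7]. We initialize all values at once instead of on first visit, and $f$ always uses the current $g$ and $\epsilon$, so reordering the queue is implicit. Neither convention changes the execution. Ties are broken arbitrarily.

```
procedure ImprovePath()
01 while f(s_goal) > min_{u ∈ OPEN} f(u)
02   move a state p with the smallest f(p) from OPEN to CLOSED;
03   for each successor s of p
04     if g(s) > g(p) + c(p,s)
05       g(s) = g(p) + c(p,s);
06       if s ∉ CLOSED then add s to OPEN, else add s to INCONS;

procedure Main()
07 g(s) = ∞ for all s ≠ s_start; g(s_start) = 0;
08 OPEN = {s_start}; CLOSED = INCONS = ∅;
09 ImprovePath(); publish the solution;
10 while ε > 1
11   decrease ε, keeping ε ≥ 1;
12   OPEN = OPEN ∪ INCONS; CLOSED = INCONS = ∅;
13   ImprovePath(); publish the solution;
```

Figure 1: ARA*

### A.2 Notation

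Fix any one call to ImprovePath, so that $\epsilon$ is constant. The *times* $t=0,1,\dots$ are the evaluations of line 01 in this call, including the last one if the call returns. A subscript $t$ denotes a value at time $t$. We put $m_t=\min_{u\in OPEN}f_t(u)$, with $m_t=\infty$ if *OPEN* is empty. A state $p$ is *expanded at time $r$* if line 02 selects it immediately after time $r$. In that case $f_r(p)=m_r$.

The functions $d_t$ and $D$ are defined by (2) and take values in $(-\infty,\infty]$. Directly from the definition,

$$d_t(s)=\begin{cases}g_t(s)&\text{if } f_t(s)\le m_t,\\ m_t-\epsilon h(s)&\text{if } f_t(s)\ge m_t.\end{cases} \tag{3}$$

### A.3 Proofs

Section A.3.1 collects the facts we need about the code, and Section A.3.2 proves the upper bound. Sections A.3.3 and A.3.4 finish Theorems 1 and 2. Section A.3.5, on which nothing else depends, applies the method twice more.

#### A.3.1 Properties of the search loop

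Values never increase. Since costs are positive, values are never negative, $g(s_{start})$ remains $0$, and $g(p)$ does not change while $p$ is being expanded. Lines 04 and 05 therefore give the following fact.

(R) *Once $p$ has been expanded with value $x$, every successor $s$ of $p$ satisfies $g(s)\le x+c(p,s)$ for the rest of the run.*

**Lemma 3** *At any time $t$:*

*(a) if $p\notin OPEN\cup INCONS$, then $g_t(s)\le g_t(p)+c(p,s)$ for every successor $s$ of $p$;*

*(b) if $p\in INCONS$, then $p$ was expanded at a time $r<t$ of the current call.*

**Proof:** (a) We may assume that $g_t(p)<\infty$. When $p$ received this value, in the current call or earlier, it was placed in *OPEN* or *INCONS* (line 06 or 08). A state leaves the union of these sets only on line 02. Hence $p$ has since been expanded with value $g_t(p)$, and (R) applies.

(b) Both *INCONS* and *CLOSED* are empty when a call begins, and line 06 adds only members of *CLOSED* to *INCONS*. ■

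**Lemma 4** *At any time, if $g(s)<\infty$, then the greedy construction from $s$ reaches $s_{start}$, and the resulting path costs at most $g(s)$. Consequently $g^*(s)\le g(s)$ for every state $s$.*

**Proof:** Let $u\ne s_{start}$ have a finite value. Line 05 set it to $g(p)+c(p,u)$ for some predecessor $p$, and $g(p)$ has not increased since. Only finitely many states have finite values, so a greedy predecessor $p'$ of $u$ exists, and

$$g(p')+c(p',u)\le g(p)+c(p,u)\le g(u).$$

Thus each greedy step strictly decreases the value. The construction must therefore stop, which it can do only at $s_{start}$. Adding the inequalities along the path bounds its cost by $g(s)-g(s_{start})=g(s)$. ■

#### A.3.2 Main theorems

**Theorem 5** *Every edge $(p,s)$ satisfies $D(s)\le D(p)+\epsilon\,c(p,s)$.*

**Proof:** Write $c=c(p,s)$ and fix a time $t$. In each case below, the equality comes from (3).

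*Case 1: $f_t(p)\ge m_t$.* By consistency,

$$d_t(s)\le m_t-\epsilon h(s)\le m_t-\epsilon h(p)+\epsilon c=d_t(p)+\epsilon c.$$

*Case 2: $f_t(p)<m_t$ and $p\notin INCONS$.* The first condition implies $p\notin OPEN$. By Lemma 3(a),

$$d_t(s)\le g_t(s)\le g_t(p)+c=d_t(p)+c.$$

*Case 3: $p\in INCONS$.* By Lemma 3(b), $p$ was expanded at a time $r<t$, so $f_r(p)=m_r$. By (R),

$$d_t(s)\le g_t(s)\le g_r(p)+c=d_r(p)+c.$$

Since $\epsilon\ge1$, every case gives $d_t(s)\le D(p)+\epsilon c$. Now take the supremum over $t$. ■

**Theorem 6** *If $f_t(s)\le m_t$, then $g_t(s)\le\epsilon\,g^*(s)$.*

**Proof:** We have $D(s_{start})\le0$, because $g(s_{start})$ is always $0$. Take any path from $s_{start}$ to $s$, and let $C$ be its cost. Applying Theorem 5 to its edges in turn gives $D(s)\le\epsilon C$. By (3),

$$g_t(s)=d_t(s)\le D(s)\le\epsilon C.$$

The path was arbitrary, so the claim follows. If no path exists, then $g^*(s)=\infty$ and there is nothing to prove. ■

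#### A.3.3 Correctness of ARA*

**Proof of Theorem 1:** Theorem 6 gives the upper bound on $g(s)$. Lemma 4 gives the lower bound and, when $g(s)$ is finite, the bound on greedy paths. When $g(s)=\infty$ the latter bound is trivial. ■

**Corollary 7** *If $s_{goal}$ is reachable, then whenever ImprovePath returns, a greedy path to $s_{goal}$ exists and every such path costs at most $\epsilon\,g^*(s_{goal})$.*

**Proof:** The test on line 01 has just failed, so $s_{goal}$ is ahead of *OPEN*. Theorem 6 gives $g(s_{goal})\le\epsilon g^*(s_{goal})<\infty$, and Lemma 4 applies. ■

#### A.3.4 Efficiency of ARA*

**Proof of Theorem 2:** Line 02 moves the expanded state from *OPEN* to *CLOSED*, and line 06 keeps it out of *OPEN* for the rest of the call. So no state is expanded twice in a call.

By this and Lemma 3(b), a state selected on line 02 is not in *INCONS*, so the selection removes it from $OPEN\cup INCONS$. A state joins this union only when its value is lowered. Hence every member of the union is locally inconsistent.

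Finally, an expanded state either was in *OPEN* when the call began, and so was locally inconsistent then, or was added on line 06 just after its value was lowered. ■

#### A.3.5 Two variations

Consistency was used only in Case 1 of Theorem 5. Omitting that step gives a bound for arbitrary heuristics.

**Theorem 8** *Let $h$ be any real-valued function on the states. If $f_t(s)\le m_t$, then every path $s_0=s_{start},s_1,\dots,s_k=s$ satisfies*

$$g_t(s)\le\sum_{i=1}^{k}\max\bigl\{c(s_{i-1},s_i),\ \epsilon\,(h(s_{i-1})-h(s_i))\bigr\}.$$

**Proof:** Statements (R), (3) and Lemma 3 hold for any such $h$. In the proof of Theorem 5, Case 1 gives $d_t(s)\le d_t(p)+\epsilon(h(p)-h(s))$ without consistency, and Cases 2 and 3 give $d_t(s)\le D(p)+c(p,s)$. Hence

$$D(s)\le D(p)+\max\{c(p,s),\ \epsilon(h(p)-h(s))\}$$

on every edge. Sum along the path as in Theorem 6. ■

The right-hand side in Theorem 8 is the cost of the path plus the total amount by which $\epsilon h$ violates consistency on it. For a single search from scratch, bounds of this form are due to Valenzano, Sturtevant and Schaeffer [13].

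The appendix of [7] also proves a statement about the set $Q$, its Theorem 10, which is stronger than the main theorem requires. We have not needed it, but a capped potential proves it too. At a fixed time, let $v(u)$ be the value of $u$ at its latest expansion in any call, or $\infty$ if there has been none. Put $g_\epsilon(s_{start})=0$, and for other states let $g_\epsilon(u)$ be the minimum of $v(p)+\epsilon c(p,u)$ over the predecessors $p$ of $u$, or $\infty$ if there are none. Define

$$w(u)=\max\{g_\epsilon(u),\ \epsilon g^*(u)\},\qquad Q=\{u: v(u)>w(u)\}.$$

**Theorem 9** *Under the assumptions of Section 2.1, at any time, if $f(s)\le f(u)$ for all $u\in Q$, then $g(s)\le\epsilon\,g^*(s)$.*

**Proof:** By (R) and $g(s_{start})=0$, we have $g\le g_\epsilon\le w$. Let $\mu=\inf_{u\in Q}f(u)$, with $\mu=\infty$ if $Q$ is empty, and put

$$\pi(u)=\min\{w(u),\ \mu-\epsilon h(u)\}.$$

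Consider an edge $(p,u)$ of cost $c$. By (1), the second term of the minimum grows by at most $\epsilon c$ from $p$ to $u$.

If $p\in Q$, then $\mu-\epsilon h(p)\le g(p)\le w(p)$, so $\pi(p)$ equals that second term. If $p\notin Q$, then $v(p)\le w(p)$, so $g_\epsilon(u)\le w(p)+\epsilon c$. Together with $g^*(u)\le g^*(p)+c$, this shows that the first term also grows by at most $\epsilon c$. In both cases $\pi(u)\le\pi(p)+\epsilon c$.

Since $\pi(s_{start})\le w(s_{start})=0$, summing along paths gives $\pi\le\epsilon g^*$. Finally, $f(s)\le\mu$ and $g(s)\le w(s)$ imply $g(s)\le\pi(s)$. ■
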